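# The Hard Scaled Relative Graph of Non-Square LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hard *Scaled Relative Graph* (SRG) records gain and phase on all finite horizons, so it applies to unstable systems. For *Linear Time-Invariant* (LTI) systems, the known exact formulas for its closure concern square systems. We determine this closure for every causal LTI system that is bounded on finite horizons, with any numbers of inputs and outputs, and without assuming stability or rationality. It is an intersection of annuli whose inner radii are the reciprocal norms of optimal stable left inverses. If the system has a transfer function, it is also a limit of SRGs of matrices built from samples. Whereas square systems can be tested one complex frequency at a time, tall state-space systems of McMillan degree $n$ can be tested $n$ frequencies at a time, and using $n-1$ can overestimate a radius by an arbitrarily large factor. For state-space systems we also give a Riccati test, and decide which supporting circles meet the hard SRG itself.

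## I. Introduction

The Nyquist diagram lets one read the stability and robustness of a *Linear Time-Invariant* (LTI) feedback loop from a picture. The *Scaled Relative Graph* (SRG) [1] provides such pictures for nonlinear and multivariable systems [2]. Its original, *soft* version uses signals of finite energy. The *hard* SRG of Chen, Khong and Sepulchre [3] uses truncated signals, and so admits unstable components.

Krebbekx, Baron-Prada, Tóth and Das [4, Thm. 2] computed the closure of the hard SRG of a square rational system as an intersection of annuli. Nauta and Pates [5] treat square systems whose transfer functions are quotients of $H_\infty$ functions, and obtain the radii from singular values at single points of the right half-plane. Related work covers discrete-time data [6], bounds from dissipativity [7], and regions for which soft and hard containment agree [8].

Non-square blocks arise naturally in linear fractional representations, and the soft SRG of a stable rational non-square system is known [9]. The hard SRG of a *tall* system, which has more outputs than inputs, is left open in [4], where an extension through a left pseudo-inverse is suggested. We will see that neither the formula of [4] nor that of [5] carries over. Both can return a set that is too small, which is the unsafe direction for a stability test.

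In this paper, we settle the tall case and remove the restrictions on the transfer function.

1. Theorem 1 gives the closure of the hard SRG of every causal LTI system that is bounded on finite horizons. A transfer function need not exist.
2. When one exists, Theorem 2 gives convergent inner bounds from its samples in the open right half-plane. For conjugate-symmetric sample points, these are the best bounds that the samples permit.
3. Theorem 3 shows that, for tall state-space systems of McMillan degree $n$, the worst-case number of frequencies that must be tested jointly is exactly $n$. With a delay, no finite number need suffice.
4. For state-space systems, Proposition 3 gives a Riccati test for the radii. Proposition 2 goes beyond the closure, also in the square case, by deciding which supporting circles meet the hard SRG.

The tools are classical. The annulus description rests on the convexity argument of Pates [10], see also [5]. Lemma 2 is a form of the commutant lifting theorem of Sarason and of Sz.-Nagy and Foias [11], which we prove by the standard lurking isometry method [12]. For stable systems, Proposition 1 is the Toeplitz corona theorem [12], [13] in reversed time, and Riccati formulas for its stable rational case appear in [14]. Our sampled radii express Pick conditions, and our Riccati test uses Willems' theory [15]. The example in Theorem 3(b) uses polynomials with clustered zeros, a known source of lower bounds for Bézout equations [16].

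Section II fixes the setting. Section III contains the main theorem, and Section IV relates it to frequency-wise tests. Examples and conclusions follow in Sections V and VI. All proofs are collected in the appendix.

## II. Preliminaries

### A. Notation and Conventions

Let $\mathbb C_+=\{s:\operatorname{Re}s>0\}$. The space $H_\infty^{q\times p}$ consists of the bounded holomorphic matrix functions on $\mathbb C_+$. A function $F$ is *real* if $F(\bar s)=\overline{F(s)}$. For a matrix $M$, $\overline\sigma(M)$ and $\underline\sigma(M)$ are the maximum and minimum of $|Mv|$ over unit vectors. For rational $G$, $\underline\sigma(G)$ is the infimum of $\underline\sigma(G(j\omega))$ over the frequencies that are not poles.

Closures are taken in $\mathbb C$. The closure in the extended plane is obtained by adding $\infty$ to unbounded sets. We write
$$\mathcal G(\{r_\alpha\},\{R_\alpha\})=\{z\in\mathbb C: r_\alpha\le|z-\alpha|\le R_\alpha\ \text{ for all }\alpha\in\mathbb R\}.$$

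### B. Signals and Systems

Let $L_{2e}^d$ be the space of locally square-integrable signals $[0,\infty)\to\mathbb R^d$. An *LTI system* is a linear causal map $G:L_{2e}^p\to L_{2e}^q$ that commutes with all delays, and whose truncations $G|_T:L_2^p[0,T]\to L_2^q[0,T]$ are bounded.

It *has a transfer function* if it multiplies Laplace transforms by a real function $G(s)$ that is bounded and holomorphic on some right half-plane. It is *stable* if $\sup_T\|G|_T\|<\infty$. The stable systems are exactly those with a transfer function in $H_\infty$, and the supremum then equals $\|G\|_\infty$ [17]. A *state-space system* has a proper real rational transfer function, for which we fix a minimal realization $(A,B,C,D)$.

Following [4], [9], we pad a wide system with zero outputs, which makes it square. We may thus assume $q\ge p$, and we put
$$E=\begin{bmatrix}I_p\\0\end{bmatrix}\in\mathbb R^{q\times p},\qquad G_\alpha=G-\alpha E\quad(\alpha\in\mathbb R).$$

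### C. LTI Systems Acting on the Past

Let $\mathcal H^d=L_2((-\infty,0];\mathbb C^d)$, and let $\mathcal U^d\subset\mathcal H^d$ consist of the real signals with bounded support. For $u\in\mathcal U^p$ supported in $[-T,0]$, define $\mathbf Gu\in\mathcal U^q$ by translating $u$ to $[0,T]$, applying $G|_T$, and translating back. By time invariance, the result does not depend on $T$. We extend $\mathbf G$ to complex signals by linearity when needed.

For any $F\in H_\infty^{q\times p}$, real or not, this construction extends to an operator $\mathbf F:\mathcal H^p\to\mathcal H^q$. With $e_s(t)=e^{st}$, it satisfies
$$\|\mathbf F\|\le\|F\|_\infty,\qquad \mathbf F(ve_s)=F(s)v\,e_s\quad(s\in\mathbb C_+,\ v\in\mathbb C^p).\tag{1}$$
Indeed, after reflecting time, $\mathbf F$ is the transpose of the operator on $L_2[0,\infty)$ with transfer function $F^\top$, and integration against $e^{-st}$ evaluates a Laplace transform at $s$. By uniqueness of the Laplace transform, the signals $ve_s$ span a dense subspace of $\mathcal H^p$.

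We reserve the symbol $V$ for the all-pass function
$$V(s)=\frac{s-1}{s+1},$$
which acts componentwise on vector signals.

### D. Scaled Relative Graphs

Let $\mathbf H$ be a linear map from a subspace of $\mathcal H^p$ into $\mathcal H^q$. Its SRG consists of all $z\in\mathbb C$ such that
$$\operatorname{Re}z=\frac{\operatorname{Re}\langle Eu,\mathbf Hu\rangle}{\|u\|^2},\qquad |z|=\frac{\|\mathbf Hu\|}{\|u\|}$$
for some $u\neq0$ in its domain. For such a point, $|z-\alpha|=\|(\mathbf H-\alpha E)u\|/\|u\|$.

The hard SRG [3], [4] is the union of the corresponding sets for all truncations. Hence
$$\operatorname{SRG_e}(G)=\bigcup_{T>0}\operatorname{SRG}(G|_T)=\operatorname{SRG}(\mathbf G),\tag{2}$$
where $\mathbf G$ has domain $\mathcal U^p$. The *gain radii* of $G$ are
$$r_\alpha=\inf_{u\in\mathcal U^p,\ \|u\|=1}\|\mathbf G_\alpha u\|,\qquad R_\alpha=\sup_{u\in\mathcal U^p,\ \|u\|=1}\|\mathbf G_\alpha u\|.\tag{3}$$

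For the square systems that they consider, [4, Prop. 3] and [5, Thm. 4] give, respectively,
$$r_\alpha=\underline\sigma(G_\alpha)\ \text{ if $G_\alpha$ is minimum phase, and }r_\alpha=0\text{ otherwise},\tag{4}$$
$$r_\alpha=\inf_{s\in\mathbb C_+}\underline\sigma(G_\alpha(s)).\tag{5}$$

## III. The Hard SRG of General LTI Systems

### A. Describing the Hard SRG with Circles

By (2), the hard SRG is the SRG of a single linear map. The following version of the results in [5], [10] therefore reduces our problem to the radii. Put $\pi(z)=(\operatorname{Re}z,|z|^2)$.

**Lemma 1.** *Let $\mathbf H$ be complex-linear on a nonzero complex subspace of $\mathcal H^p$, or real-linear on a real subspace of dimension at least three. Then $\pi(\operatorname{SRG}(\mathbf H))$ is convex, and $\operatorname{cl}\operatorname{SRG}(\mathbf H)$ is the set $\mathcal G$ whose radii are the infimum and supremum of $\|(\mathbf H-\alpha E)u\|$ over unit vectors in the domain.*

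### B. The Maximum Gain Radius $R_\alpha$

Since $R_\alpha=\sup_T\|G_\alpha|_T\|$, Section II-B gives
$$R_\alpha=\|G_\alpha\|_\infty\ \text{ if $G$ is stable, and }R_\alpha=\infty\text{ otherwise}.\tag{6}$$
The shape of $G$ plays no role here.

### C. The Minimum Gain Radius $r_\alpha$

A tall system can have many left inverses, and each stable one gives a lower bound on $r_\alpha$. The next lemma produces one for which the bound is exact. It holds for all $p,q\ge1$.

**Lemma 2** (commutant lifting). *Let $\mathcal D\subseteq\mathcal H^p\times\mathcal H^q$ be a complex subspace and let $\gamma\ge0$. Suppose that $(\mathbf Vu,\mathbf Vy)\in\mathcal D$ and $\|u\|\le\gamma\|y\|$ for all $(u,y)\in\mathcal D$. Then there is $L\in H_\infty^{p\times q}$ with $\|L\|_\infty\le\gamma$ and $u=\mathbf Ly$ on $\mathcal D$. One can take $L$ rational if $\mathcal D$ is finite-dimensional, real if $\mathcal D$ is closed under conjugation, and both if both conditions hold.*

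**Proposition 1.** *For every LTI system $G$ and every $\alpha\in\mathbb R$,*
$$r_\alpha=\max\{\|L\|_\infty^{-1}: L\text{ is a stable LTI system and }LG_\alpha=I\},\tag{7}$$
*with $r_\alpha=0$ if no such $L$ exists.*

### D. The Main Result

**Theorem 1.** *Let $G:L_{2e}^p\to L_{2e}^q$ be any LTI system in the sense of Section II-B. Then*
$$\operatorname{cl}\operatorname{SRG_e}(G)=\mathcal G(\{r_\alpha\},\{R_\alpha\})=:\mathcal G,$$
*with $R_\alpha$ given by (6) and $r_\alpha$ by (7). Moreover, every non-real interior point of $\mathcal G$ belongs to $\operatorname{SRG_e}(G)$.*

For a square state-space system, the only candidate in (7) is $G_\alpha^{-1}$. Then (7) becomes (4), and we recover [4, Thm. 2].

In [4], an SRG is identified with its closure. The next result examines the difference between the two. For real $(a,b,c)\ne0$, call $\psi(z)=a+2b\operatorname{Re}z+c|z|^2$ *admissible* if $\psi\ge0$ on $\mathcal G$. The zero sets of admissible functions include the supporting circles centered on $\mathbb R$, the supporting vertical lines, and all real points. Put
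$$\Phi_\psi(s)=aI+b\big(E^\top G(s)+G(-s)^\top E\big)+c\,G(-s)^\top G(s).$$

**Proposition 2.** *Let $G$ be a state-space system. An admissible $\psi$ vanishes at some point of $\operatorname{SRG_e}(G)$ if and only if $\det\Phi_\psi\equiv0$. Consequently, $\operatorname{SRG_e}(G)=(\operatorname{int}\mathcal G)\setminus\mathbb R$ if and only if $\det\Phi_\psi\not\equiv0$ for every admissible $\psi$.*

## IV. Connection to Frequency-Wise Tests

In this section, $G$ has a transfer function. We fix a connected open set $\Omega\subseteq\mathbb C_+$, symmetric about $\mathbb R$ and containing a right half-plane, to which $G(s)$ extends holomorphically. If $G(s)$ is meromorphic on $\mathbb C_+$, we take $\Omega$ to be $\mathbb C_+$ without the poles.

### A. Sampled SRGs

For a finite set of *nodes* $\Lambda=\{s_1,\dots,s_N\}\subset\Omega$, consider the map
$$\mathbf G_\Lambda:\ \sum_i v_ie_{s_i}\mapsto\sum_iG(s_i)v_ie_{s_i}.$$
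The Gram matrix of the exponentials is $K=[1/(\bar s_i+s_k)]_{i,k}$. In orthonormal bases, $\mathbf G_\Lambda-\alpha E$ therefore has the matrix
$$G_\alpha[\Lambda]=(K^{1/2}\otimes I_q)\operatorname{diag}\big(G_\alpha(s_1),\dots,G_\alpha(s_N)\big)(K^{-1/2}\otimes I_p).$$
Put $r_\alpha(\Lambda)=\underline\sigma(G_\alpha[\Lambda])$ and $R_\alpha(\Lambda)=\overline\sigma(G_\alpha[\Lambda])$. The *sampled SRG* $\mathcal S(\Lambda)=\operatorname{SRG}(\mathbf G_\Lambda)$ is compact, so Lemma 1 gives $\mathcal S(\Lambda)=\mathcal G(\{r_\alpha(\Lambda)\},\{R_\alpha(\Lambda)\})$.

**Theorem 2.** *Let $G$ be an LTI system with a transfer function.*

*(a) For every $\Lambda$, we have $r_\alpha\le r_\alpha(\Lambda)$ and $R_\alpha(\Lambda)\le R_\alpha$. Hence $\mathcal S(\Lambda)\subseteq\operatorname{cl}\operatorname{SRG_e}(G)$.*

*(b) Let $\Lambda_1\subseteq\Lambda_2\subseteq\cdots$ have a union with an accumulation point in $\Omega$. Then $r_\alpha(\Lambda_k)\downarrow r_\alpha$, $R_\alpha(\Lambda_k)\uparrow R_\alpha$, and*
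$$\operatorname{cl}\operatorname{SRG_e}(G)=\operatorname{cl}\bigcup_k\mathcal S(\Lambda_k).$$

*(c) If $\Lambda$ is closed under conjugation, then $\mathcal S(\Lambda)$ is the intersection of $\operatorname{cl}\operatorname{SRG_e}(\tilde G)$ over all $q\times p$ state-space systems $\tilde G$ that agree with $G$ on $\Lambda$.*

The nodes in (b) may all lie in a small disk far to the right of every pole. The detection of unstable poles and non-minimum phase zeros, identified in [4, Sec. IV-B] as an obstacle to working from data, is thus unnecessary for exact samples of this kind.

### B. State-Space Systems

Let $D_\alpha=D-\alpha E$. For $0<r<\underline\sigma(G_\alpha)$, the matrix $W=D_\alpha^\top D_\alpha-r^2I$ is positive definite. Consider the Riccati equation
$$A^\top X+XA-C^\top C+F^\top WF=0,\qquad F=W^{-1}(B^\top X-D_\alpha^\top C).\tag{8}$$

**Proposition 3.** *Let $G$ be a state-space system of McMillan degree $n\ge1$, with no restriction on its poles. Then $r_\alpha\le\underline\sigma(G_\alpha)$. For $0<r<\underline\sigma(G_\alpha)$, equation (8) has a real symmetric solution $X$ such that all eigenvalues of $A+BF$ lie in $\mathbb C_+$. For this solution,*
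$$r\le r_\alpha\iff X\succeq0.$$

Bisection on $r$ thus computes $r_\alpha$. Using the lower bisection endpoints for finitely many $\alpha$ gives an outer bound on the hard SRG, which complements the inner bounds of Theorem 2.

### C. The Number of Frequencies

The best estimate of $r_\alpha$ obtainable from $N$ frequencies at a time is
$$r_\alpha^{(N)}=\inf\{r_\alpha(\Lambda):\Lambda\subset\Omega,\ 1\le|\Lambda|\le N\}\ \ge\ r_\alpha .$$

Suppose that $G(s)$ is meromorphic on $\mathbb C_+$. Then $r_\alpha^{(1)}$ is the right-hand side of (5). If $G$ is square and $r_\alpha^{(1)}>0$, then $G_\alpha^{-1}$ is bounded by $1/r_\alpha^{(1)}$ on $\Omega$, so its singularities are removable and (7) recovers (5). The same argument gives $R_\alpha=\sup_\Omega\overline\sigma(G_\alpha(s))$ for every shape. The inner radii of tall systems behave differently.

**Theorem 3.** *Let $q>p$.*

*(a) For every $q\times p$ state-space system of McMillan degree $n\ge1$, and every $\alpha\in\mathbb R$, we have $r_\alpha=r_\alpha^{(n)}$.*

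*(b) For every $n\ge2$, there are $c>0$ and stable $q\times p$ state-space systems $G^\varepsilon$, $0<\varepsilon\le\frac12$, of McMillan degree $n$, such that $\underline\sigma(G^\varepsilon)\ge1$ and*
$$0<r_0\le\varepsilon^{2n-1},\qquad r_0^{(N)}\ge c\,\varepsilon^{\,n+N-1}\quad(1\le N\le n).$$
*In particular, $r_0^{(n-1)}/r_0\ge c/\varepsilon$.*

*(c) The stable $2\times1$ system $G(s)=[\,e^{-s}\ \ V(s)\,]^\top$ has $r_0^2=1-\sqrt{1-e^{-2}}$, and $r_0^{(N)}>r_0$ for every $N$.*

In (b), the hard SRG is at distance at most $\varepsilon^{2n-1}$ from the origin. Every sampled SRG with $n-1$ nodes stays at distance at least $c\,\varepsilon^{2n-2}$, and so does the hyperbolic convex hull of all of them.

## V. Examples

### A. A Scalar Example

For $G(s)=1/(s^2+s+1)$, which is also considered in [4],
$$\Phi_\psi(j\omega)=a+\frac{2b(1-\omega^2)+c}{\omega^4-\omega^2+1}.$$
This vanishes identically only if $a=b=c=0$. By Proposition 2, the hard SRG is exactly the interior of the region computed in [4], with the real axis removed.

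### B. Tall Examples

Let $G=[\,V\ \ \varepsilon\,]^\top$ with $\varepsilon>0$. By Theorem 1, the closed hard SRG of $V$ is the unit disk. The second output adds $\varepsilon^2$ to $|z|^2$ and leaves $\operatorname{Re}z$ unchanged, so
$$\operatorname{cl}\operatorname{SRG_e}(G)=\{z:|z|^2\le1+\varepsilon^2,\ |\operatorname{Im}z|\ge\varepsilon\}.$$
In particular, $r_0=\varepsilon$. Proposition 3 agrees: with $A=-1$, $B=1$ and $\alpha=0$, it gives $X=2(\varepsilon^2-r^2)$. Since $G$ has no zeros, rule (4) would give $r_0=\sqrt{1+\varepsilon^2}$ and retain only the two outer arcs.

Next, let $G=[\,V^2\ \ (V-\varepsilon)^2\,]^\top$ with $0<\varepsilon\le\frac12$. At $\alpha=0$, rule (4) gives at least $1$, and rule (5) gives $\varepsilon^2/\sqrt8$. The proof of Theorem 3(b) shows that $r_0\le\varepsilon^3/2$. For $\varepsilon=0.01$, rule (5) is therefore too large by a factor of more than $70$.

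For the delay system of Theorem 3(c), the smallest singular value is $\sqrt2$ on the imaginary axis, and its infimum over $\mathbb C_+$ is about $0.298$. The true radius is $r_0\approx0.265$.

## VI. Conclusion

We determined the closure of the hard SRG for all causal LTI systems that are bounded on finite horizons. For tall systems, the inverse used in the square case is replaced by an optimal stable left inverse. The resulting radius couples different frequencies, and for McMillan degree $n$ the worst case requires exactly $n$ of them.

Some questions remain. Theorem 2 uses exact samples in the open right half-plane and gives no rate of convergence. Proposition 2 decides whether a supporting circle meets the hard SRG, but does not identify the arc along which it does so.

## Appendix: Proofs

**Proof of Lemma 1.** The set $\mathcal W=\pi(\operatorname{SRG}(\mathbf H))$ is the image of the unit sphere under the two forms $\operatorname{Re}\langle Eu,\mathbf Hu\rangle$ and $\|\mathbf Hu\|^2$. In finite dimension, such an image is convex by the Toeplitz–Hausdorff theorem in the complex case, and by Brickman's theorem [18] in real dimension at least three. Any two vectors lie in a subspace of this kind, so $\mathcal W$ is convex.

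The inclusion $\operatorname{cl}\operatorname{SRG}(\mathbf H)\subseteq\mathcal G$ is immediate. Conversely, let $z\notin\operatorname{cl}\operatorname{SRG}(\mathbf H)$. The SRG is symmetric about $\mathbb R$, and $\pi$ maps the closed upper half-plane homeomorphically onto $\{(x,\rho):\rho\ge x^2\}$. Thus $\pi(z)\notin\operatorname{cl}\mathcal W$, and some functional $\mu x+\nu\rho$ is smaller at $\pi(z)$ than its infimum over $\mathcal W$.

If $\nu=0$, we may replace it by a small positive number, because $\rho\ge0$ on $\mathcal W$. With $\alpha=-\mu/(2\nu)$, the functional at $\pi(z')$ equals $\nu(|z'-\alpha|^2-\alpha^2)$. Hence $|z-\alpha|$ is below the inner radius if $\nu>0$, and above the outer radius if $\nu<0$. ∎

**Proof of Lemma 2.** For $w\in\mathcal H^d$, put $\ell w=\sqrt2\int_{-\infty}^0e^tw(t)\,dt$. If $w$ has bounded support, then $\mathbf Vw=w-2x$, where $\dot x=-x+w$ starts from rest and $\ell w=\sqrt2\,x(0)$. Integrating $|w|^2-|w-2x|^2=2\frac{d}{dt}|x|^2$ and extending by continuity gives
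$$\|w\|^2=\|\mathbf Vw\|^2+|\ell w|^2.\tag{9}$$
So $\mathbf V$ is a contraction. By (1), $\mathbf V^mw\to0$ for exponentials, and hence for all $w$. Iterating (9) yields
$$\|w\|^2=\sum_{k\ge0}|\ell\mathbf V^kw|^2.\tag{10}$$

If $\gamma=0$, take $L=0$. Otherwise, rescale so that $\gamma=1$. Let $\mathcal X$ be the Hilbert space obtained from $\mathcal D$ and the nonnegative form $\|y\|^2-\|u\|^2$ by factoring out null vectors and completing. Write $[u,y]$ for the class of $(u,y)$. By (9),
$$\|[u,y]\|^2+|\ell u|^2=\|[\mathbf Vu,\mathbf Vy]\|^2+|\ell y|^2.$$
Thus $([\mathbf Vu,\mathbf Vy],\ell y)\mapsto([u,y],\ell u)$ is a well-defined isometry. Extend it by continuity, and by zero on the orthogonal complement of its domain, to a contraction
$$\begin{bmatrix}a&b\\c&d\end{bmatrix}:\mathcal X\oplus\mathbb C^q\to\mathcal X\oplus\mathbb C^p.$$
Then
$$[u,y]=a[\mathbf Vu,\mathbf Vy]+b\,\ell y,\qquad \ell u=c[\mathbf Vu,\mathbf Vy]+d\,\ell y.$$
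Substitute the first identity repeatedly into the second. The remainder after $m$ steps has norm at most $\|\mathbf V^{m+1}y\|$, which tends to zero. Hence
$$\ell u=\sum_{k\ge0}\Sigma_k\,\ell\mathbf V^ky,\qquad\text{where}\quad\Sigma(\lambda)=\sum_{k\ge0}\Sigma_k\lambda^k=d+\lambda c(I-\lambda a)^{-1}b.$$
For $|\lambda|<1$ and $\xi=(I-\lambda a)^{-1}bv$, the contraction maps $(\lambda\xi,v)$ to $(\xi,\Sigma(\lambda)v)$. Therefore $|\Sigma(\lambda)v|\le|v|$.

Put $L(s)=\Sigma(V(s))$, so that $\|L\|_\infty\le1$. The map $w\mapsto\sum_k\Sigma_k\ell\mathbf V^kw$ is bounded, by (10) and because the coefficients of a bounded holomorphic matrix function are square-summable. By (1), it agrees with $\ell\mathbf L$ on exponentials, and hence everywhere. So $\ell(u-\mathbf Ly)=0$ on $\mathcal D$. Apply this to $(\mathbf V^ku,\mathbf V^ky)$ for every $k$. Since $\mathbf L$ commutes with $\mathbf V$, (10) gives $u=\mathbf Ly$.

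If $\mathcal D$ is finite-dimensional, then so is $\mathcal X$, and $L$ is rational. The function $L^\#(s)=\overline{L(\bar s)}$ acts by $y\mapsto\overline{\mathbf L\bar y}$. If $\mathcal D$ is closed under conjugation, we may therefore replace $L$ by the real function $(L+L^\#)/2$. ∎

**Proof of Proposition 1.** If $L$ is stable and $LG_\alpha=I$, then $\|u\|\le\|L\|_\infty\|\mathbf G_\alpha u\|$ on $\mathcal U^p$. So $r_\alpha\ge1/\|L\|_\infty$.

Conversely, suppose $r_\alpha>0$, and let $\mathcal D=\{(u,\mathbf G_\alpha u):u\in\mathcal U^p+j\,\mathcal U^p\}$. Splitting into real and imaginary parts shows that $\|u\|\le\|y\|/r_\alpha$ on $\mathcal D$. With $S_\tau$ the delay by $\tau$,
$$V|_T=I-2\int_0^Te^{-\tau}S_\tau|_T\,d\tau$$
as a strong integral. Since $G_\alpha|_T$ is bounded and commutes with each $S_\tau|_T$, it commutes with $V|_T$. Thus $\mathcal D$ is invariant under $\mathbf V$.

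Lemma 2 gives a real $L$ with $\|L\|_\infty\le1/r_\alpha$ and $\mathbf L\mathbf G_\alpha u=u$ on $\mathcal U^p$. This says that $(LG_\alpha)|_T=I$ for every $T$, so $L$ attains the maximum in (7). ∎

**Proof of Theorem 1.** Apply Lemma 1 to $\mathbf G$ on $\mathcal U^p$, and use (2), (6) and Proposition 1. For the last assertion, let $\mathcal W=\pi(\operatorname{SRG_e}(G))$. The map $\pi$ is open on $\mathbb C\setminus\mathbb R$, so it takes a non-real interior point of $\mathcal G$ into $\operatorname{int}\operatorname{cl}\mathcal W$. By convexity, that set is contained in $\mathcal W$. ∎

**Proof of Proposition 2.** For $u\in\mathcal U^p$ and $y=\mathbf Gu$, put $Q(u)=a\|u\|^2+2b\langle Eu,y\rangle+c\|y\|^2$. Admissibility means that $Q\ge0$. Also, $\psi$ vanishes somewhere on $\operatorname{SRG_e}(G)$ exactly when $Q(u)=0$ for some $u\ne0$.

*Case 1: $\det\Phi_\psi\not\equiv0$.* Let $Q(u)=0$, with $u$ supported in $[-T,0]$, and put $h=bEu+cy$. By the Cauchy–Schwarz inequality for $Q$,
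$$\langle au+bE^\top y,u'\rangle+\langle h,\mathbf Gu'\rangle=0\qquad\text{for all }u'\in\mathcal U^p.$$
Let $\dot\lambda=-A^\top\lambda-C^\top h$ with $\lambda(0)=0$. If $x'$ is the state driven by $u'$, integrating $\frac d{dt}\lambda^\top x'$ gives $\langle h,Cx'\rangle=\langle B^\top\lambda,u'\rangle$. Therefore
$$au+bE^\top y+D^\top h+B^\top\lambda=0\quad\text{a.e. on }(-\infty,0].\tag{11}$$

For $t<-T$, we get $B^\top\lambda=0$ and $\dot\lambda=-A^\top\lambda$, so $\lambda=0$ there by controllability. Both the state and $\lambda$ thus start from rest at $-T$, and the left-hand side of (11) is the response of the causal system $\Phi_\psi$ to $u$. For large $k$, the function $(s+1)^{-k}\Phi_\psi^{-1}$ is proper. Applying it to (11) shows that $(s+1)^{-k}$ maps $u$ to zero on $[-T,0]$. Hence $u=0$.

*Case 2: $\det\Phi_\psi\equiv0$.* Choose a real polynomial vector $m\ne0$ with $\Phi_\psi m=0$. After multiplying $m$ by $\det(sI-A)$, the vector $\xi=(sI-A)^{-1}Bm$ is polynomial too. For real $0\ne\phi\in C_c^\infty(-\infty,0)$, the signals $u=m(\frac d{dt})\phi\ne0$ and $x=\xi(\frac d{dt})\phi$ form a compactly supported trajectory. Parseval's identity gives $Q(u)=\frac1{2\pi}\int\hat u^*\Phi_\psi(j\omega)\hat u\,d\omega=0$.

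Finally, the convex set $\mathcal W=\pi(\operatorname{SRG_e}(G))$ is open exactly when it meets none of its supporting lines, that is, when no admissible $\psi$ vanishes on $\operatorname{SRG_e}(G)$. Openness of $\mathcal W$ is equivalent to $\operatorname{SRG_e}(G)$ being open and disjoint from $\mathbb R$. By Theorem 1, this means $\operatorname{SRG_e}(G)=(\operatorname{int}\mathcal G)\setminus\mathbb R$. ∎

**Proof of Theorem 2.** *(a)* If $r_\alpha>0$, take an optimal $L$ in (7). The identity $L(s)G_\alpha(s)=I$ holds on a half-plane, and hence on $\Omega$. By (1), $\mathbf L$ is a left inverse of $\mathbf G_\Lambda-\alpha E$, so $r_\alpha(\Lambda)\ge r_\alpha$. If $R_\alpha<\infty$, then $G_\alpha\in H_\infty$, and (1) gives $R_\alpha(\Lambda)\le R_\alpha$.

*(b)* The maps $\mathbf G_{\Lambda_k}$ extend one another, so their radii are monotone, with limits $r$ and $R$. Let $\mathbf H$ be their common extension to the union of their domains. The graph of $\mathbf H-\alpha E$ is invariant under $\mathbf V$, by (1).

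If $r>0$, Lemma 2 gives $L$ with $\|L\|_\infty\le1/r$ and $L(s)G_\alpha(s)=I$ at every node. By the identity theorem, this holds on $\Omega$. Since $G$ is real, $(L+L^\#)/2$ is a real stable left inverse, so $r_\alpha\ge r$.

If $R<\infty$, apply Lemma 2 with input and output exchanged. It gives $M$ with $\|M\|_\infty\le R$ and $M=G_\alpha$ at every node, and hence on $\Omega$. So $R_\alpha\le R$.

Together with (a), this shows $r=r_\alpha$ and $R=R_\alpha$ in all cases. The set identity follows from Lemma 1 applied to $\mathbf H$.

*(c)* By (a), $\mathcal S(\Lambda)$ is contained in the intersection. Let $z\notin\mathcal S(\Lambda)$, and choose $\alpha$ with $|z-\alpha|\notin[r_\alpha(\Lambda),R_\alpha(\Lambda)]$. Lemma 2 gives a stable real rational $M$ that agrees with $G_\alpha$ on $\Lambda$ and has $\|M\|_\infty\le R_\alpha(\Lambda)$. If $|z-\alpha|>R_\alpha(\Lambda)$, then the closed hard SRG of $\tilde G=M+\alpha E$ excludes $z$.

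If $|z-\alpha|<r_\alpha(\Lambda)$, Lemma 2 also gives a stable real rational $L$ with $LG_\alpha=I$ on $\Lambda$ and $|z-\alpha|\,\|L\|_\infty<1$. Add to $L$ the real function
$$\delta E^\top\prod_i\frac{s-s_i}{s+\bar s_i}.$$
For small $\delta>0$, both properties persist and $L(\infty)E$ becomes invertible. Now $L$ has rank $p$ at each point of $\Lambda\cup\{\infty\}$. At each of these points, $\det(LJ)$ is a nonzero polynomial in $J\in\mathbb R^{q\times p}$, so one $J$ makes all of these determinants nonzero. Put
$$\tilde G=\alpha E+M+J(LJ)^{-1}(I-LM).$$
This function is real, rational and proper. It agrees with $G$ on $\Lambda$, because $I-LM$ vanishes there. Since $L\tilde G_\alpha=I$, its inner radius at $\alpha$ is at least $1/\|L\|_\infty>|z-\alpha|$. ∎

**Proof of Proposition 3.** Letting a single node approach the imaginary axis in Theorem 2(a) gives
$$r_\alpha\le r_\alpha^{(1)}\le\underline\sigma(G_\alpha).\tag{12}$$

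We use the following classical result [15], [19, Ch. 13]. Let $(A,B)$ be controllable, and let $w(x,u)$ be a real quadratic form, extended to a Hermitian form. Suppose that $w(0,u)>0$ for $u\ne0$, and that $w(x,u)>0$ for every nonzero $(x,u)$ satisfying $j\omega x=Ax+Bu$ with $\omega\in\mathbb R$. Then there are real matrices $X=X^\top$ and $F$ such that $A+BF$ has all its eigenvalues in $\mathbb C_+$ and, for real $x,u$,
$$w(x,u)=2x^\top X(Ax+Bu)+w(0,u-Fx).\tag{13}$$
(This is the existence theorem for the stabilizing Riccati solution, applied to $(-A,-B)$ after a state feedback that moves the eigenvalues off the imaginary axis.)

*Existence.* Take $w=|y|^2-r^2|u|^2$ with $y=Cx+D_\alpha u$, so that $w(0,u)=u^\top Wu$. On the kernel of $[\,j\omega I-A\ \ {-B}\,]$, we have $|y|\ge\underline\sigma(G_\alpha)|u|$ whenever $j\omega$ is not a pole. By controllability, this kernel has constant dimension and varies continuously, so the inequality holds for all $\omega$. Thus $w\le0$ on the kernel forces $u=0$ and $y=0$, and then $x=0$ by observability. The result applies, and comparing coefficients shows that (13) is equivalent to (8).

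*The case $X\succeq0$.* Integrating (13) along any trajectory from rest gives $\|\mathbf G_\alpha u\|^2-r^2\|u\|^2\ge x(0)^\top Xx(0)\ge0$. So $r\le r_\alpha$.

*The case $X\not\succeq0$.* Choose $x_0$ with $x_0^\top Xx_0<0$. For real $F'$ near $F$, let
$$x(t)=e^{(A+BF')t}x_0,\qquad u=F'x,\qquad\mathcal J(F')=\int_{-\infty}^0w(x,u)\,dt.$$
The function $\mathcal J$ is continuous near $F$, and $\mathcal J(F)=x_0^\top Xx_0<0$ by (13).

The matrices $F'$ for which $A+BF'$ has a repeated eigenvalue, or shares one with $A$, form the zero set of a polynomial. This polynomial is nonzero by pole placement. We may therefore choose $F'$ such that $\mathcal J(F')<0$ and the spectrum $\Lambda=\{s_1,\dots,s_n\}$ of $A+BF'$ consists of $n$ distinct points of $\Omega$.

Expand $x=\sum_ix_ie_{s_i}$ and put $v_i=F'x_i$. Then $(s_iI-A)x_i=Bv_i$, so $u=\sum_iv_ie_{s_i}$ and $y=\sum_iG_\alpha(s_i)v_ie_{s_i}$. The inequality $\mathcal J(F')<0$ says that $\|y\|<r\|u\|$. Hence
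$$r_\alpha\le r_\alpha^{(n)}\le r_\alpha(\Lambda)<r.\tag{14}$$
∎

**Proof of Theorem 3.** *(a)* By (12), $r_\alpha\le r_\alpha^{(n)}\le\underline\sigma(G_\alpha)$. We may thus assume $r_\alpha<\underline\sigma(G_\alpha)$. For every $r$ strictly between these two numbers, Proposition 3 gives $X\not\succeq0$, and (14) gives $r_\alpha^{(n)}<r$. Let $r\downarrow r_\alpha$.

*(b)* First let $p=1$ and $q=2$, and take
$$g=[\,V^n\ \ (V-\varepsilon)^n\,]^\top.$$
This column has least common denominator $(s+1)^n$, so it is stable and has McMillan degree $n$. Since $|V(j\omega)|=1$, we have $\underline\sigma(g)\ge1$.

*Upper bound.* In the variable $\lambda=V(s)$, a stable left inverse consists of bounded holomorphic functions on the unit disk with $L_1\lambda^n+L_2(\lambda-\varepsilon)^n=1$. So $L_2$ and $(\lambda-\varepsilon)^{-n}$ have the same coefficient of $\lambda^{n-1}$. Cauchy's estimate gives
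$$\|L\|_\infty\ge\binom{2n-2}{n-1}\varepsilon^{-(2n-1)}.$$
By Proposition 1, $r_0\le\varepsilon^{2n-1}/\binom{2n-2}{n-1}\le\varepsilon^{2n-1}$.

*Lower bound.* For $0<\theta\le\frac12$, the polynomial $f_\theta(x)=(x-1)^n-\theta^nx^n$ has the $n$ simple zeros
$$x_k=\frac1{1-\theta e^{2\pi jk/n}},\qquad|x_k|\le2.$$
Since $|1-1/x_k|=\theta$, different values of $\theta$ give disjoint zero sets. Fix $n+1$ values of $\theta$, and let $2\eta>0$ be the smallest distance between two of their zero sets.

Let $\Lambda$ have $N\le n$ nodes. Each number $V(s_i)/\varepsilon$ is at distance less than $\eta$ from at most one of these zero sets. For one of the fixed values of $\theta$, we therefore have $|V(s_i)-\varepsilon x_k|\ge\varepsilon\eta$ for all $i$ and $k$.

Let $Z$ be the restriction of $\mathbf V$ to $\operatorname{span}\{e_{s_1},\dots,e_{s_N}\}$. It is a contraction with eigenvalues $V(s_i)$, so
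$$\|(Z-\varepsilon x_k)^{-1}\|\le\frac{\|Z-\varepsilon x_k\|^{N-1}}{|\det(Z-\varepsilon x_k)|}\le\frac{2^{N-1}}{(\varepsilon\eta)^N}.$$
Put $Y=(Z-\varepsilon)^n-\theta^nZ^n=\varepsilon^nf_\theta(Z/\varepsilon)$. Partial fractions give
$$Y^{-1}=\varepsilon^{1-n}\sum_{k=1}^n\frac{(Z-\varepsilon x_k)^{-1}}{f_\theta'(x_k)},\qquad\text{so}\qquad\|Y^{-1}\|\le C_n\,\varepsilon^{1-n-N},$$
where $C_n$ depends only on $n$.

Since $\|\mathbf g_\Lambda u\|^2=\|Z^nu\|^2+\|(Z-\varepsilon)^nu\|^2\ge\frac12\|Yu\|^2$, we obtain $r_0(\Lambda)\ge c\,\varepsilon^{n+N-1}$ with $c=\min\{1,1/(\sqrt2C_n)\}$. This bound is larger for fewer nodes, so it holds for $r_0^{(N)}$. Taking $N=n$ and using (a) gives $r_0>0$.

For general $q>p$, take $G^\varepsilon=\operatorname{diag}(I_{p-1},g)$ and append $q-p-1$ zero rows. The degree is unchanged. For $p>1$, each of $r_0$, $r_0(\Lambda)$ and $\underline\sigma$ is replaced by its minimum with $1$, which preserves all the claims.

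*(c)* Let $P$ be multiplication by the indicator of $[-1,0]$ on $\mathcal H^1$. Let $k=\sqrt2\,e_1$, a unit vector, and let $\Pi$ be the orthogonal projection onto its span. By (9),
$$\|\mathbf Gu\|^2=2\|u\|^2-\langle u,(P+\Pi)u\rangle.$$
Put $\kappa=\|Pk\|=\sqrt{1-e^{-2}}$ and $k'=Pk/\kappa$. The plane spanned by $k$ and $k'$ is invariant under $P+\Pi$, which has eigenvectors $k\pm k'$ there, with eigenvalues $1\pm\kappa$. On the orthogonal complement, $P+\Pi=P\preceq I$. Thus $1+\kappa$ is the top of the spectrum, and it is a simple, isolated eigenvalue with a real eigenvector. Since $\mathcal U^1$ is dense in the real signals, $r_0^2=1-\kappa$.

Suppose that $r_0^{(N)}=r_0$. Then some sequence of unit vectors $u_m$, each a sum of at most $N$ exponentials, satisfies $\|\mathbf Gu_m\|\to r_0$. By the spectral gap, after adjusting phases, $u_m\to u_*=(k+k')/\|k+k'\|$.

Fix distinct $\tau_0,\dots,\tau_N\in[0,1)$. The $N+1$ signals $u_m(\cdot-\tau_i)$, restricted to $(-\infty,0]$, lie in a space of dimension at most $N$. Their Gram determinant is therefore zero, and by continuity the same holds for $u_*$. However, $u_*$ is continuous except for a jump at $t=-1$. Its delayed copies jump at the distinct points $\tau_i-1<0$, so they are linearly independent. This is a contradiction. ∎
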